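# Rumor Source Detection from Few Reports: Optimal Confidence Sets on Regular Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rumor spreads from an unknown source on the infinite $d$-regular tree, $d\ge3$, according to the SI model with exponential spreading times. Of the $N$ nodes that have heard it, only $k$, chosen uniformly at random, come forward. We seek the shortest list that contains the source with probability at least $1-\epsilon$ as $N\to\infty$, among estimators that do not use node labels. We give an estimator that is exactly optimal in this limit. We determine its list size up to a factor depending only on $d$, for all $k\ge3$ and $\epsilon\le1/3$. Three reports give a list whose size does not depend on $N$, and two do not. To match full observation within a constant factor, $\exp(\Theta(\sqrt{\ln(1/\epsilon)}))$ reports are necessary and sufficient. Under full observation the optimal size is of order $\exp(2\sqrt{c_d\ln(1/\epsilon)})$, where $c_d=1-\ln(d-1)/(d-2)$.**

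## I. Introduction

Suppose that a rumor has reached a large part of a network and that a few nodes admit to having heard it. An investigator draws up a list of suspects which should contain the source. Reports are costly to collect, suspects are costly to examine, and the list may miss. We determine how these three quantities trade off when the network is a regular tree.

Shah and Zaman [1], [2] studied source detection under the *Susceptible-Infected (SI)* model with every infected node visible. They introduced *rumor centrality* and showed that it is proportional to the likelihood on regular trees. There a single guess fails with constant probability, so high reliability requires a list. Bubeck, Devroye and Lugosi [3] showed for attachment trees, and Khim and Loh [4] for regular trees, that the list size need only depend on the error probability $\epsilon$. Crane and Xu [5] proved that ranking by rumor centrality is optimal. Addario-Berry et al. [6] then obtained lists of size $\exp(O(\sqrt{\ln(1/\epsilon)}))$ for uniform attachment and for regular trees. For uniform attachment this matches the lower bound of [3] up to the constant in the exponent.

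Karamchandani and Franceschetti [7] let each infected node report with probability $p$, and applied rumor centrality to the subtree spanned by the reports. On regular trees they showed that a single guess loses little if $p$ exceeds a threshold, and they asked for better thresholds and for converses. We give an optimal estimator and a matching converse for every number of reports. With $k\ge3$ reports and $\epsilon\le1/3$, the smallest list size of a label-invariant estimator, in the limit of a large outbreak, is within a factor depending only on $d$ of

$$\min_{0<y\le\gamma_k}e^{c_dy}\,\epsilon^{-1/y},\qquad c_d=1-\frac{\ln(d-1)}{d-2},\qquad \gamma_k=\log_{d-1}\bigl(1+(d-2)k\bigr)-1 .$$

The upper bound holds for every outbreak size $N\ge k$. It follows that sampling costs only a constant factor once $pN$ reaches about $(d-1)^{\sqrt{\ln(1/\epsilon)/c_d}}$. By contrast, an estimator confined to the subtree spanned by the reports needs polynomially many reports in $1/\epsilon$, however long its list. The result includes full observation, where to our knowledge published bounds determine only the order of the logarithm of the list size.

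Partial observations have also been treated with the Jordan center, which is the source of a most likely sample path [8], [9]. Rácz and Richey [10] showed that three independent snapshots suffice against adaptive diffusion protocols, whereas our reports are single nodes from one outbreak. Root finding with spurious edges is studied in [11], and [12] is a recent survey. Among our tools, the ray representation below is a trickle-down process in the sense of [13]. The use of label invariance to prove optimality follows the idea of [5]. Stopping lines and changes of measure along a path are standard for branching random walks [14].

Section II gives the model and the estimator. Section III proves optimality, and Section IV determines the list size. Section V gives a slightly weaker converse for finite outbreaks, and Section VI concludes.

## II. Problem setup and notation

Let $\mathcal G$ be the infinite $d$-regular tree, $d\ge3$, and put

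$$b=d-1,\qquad \alpha=\frac1{d-2},\qquad c_d=1-\alpha\ln b\in(0,1).$$

Note that $b\alpha=\alpha+1$ and $d\alpha=2\alpha+1$. Unless stated otherwise, the positive constants $C,\delta$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $d$. They may change from line to line. We write $(x)_n=x(x+1)\cdots(x+n-1)$ and $x_+=\max(x,0)$. The *branches* at a node $v$ are the $d$ components of $\mathcal G-v$.

### A. Rumor Spread and Sampling Model

The rumor crosses each edge after an independent exponential time of mean one. Let $A_a$ be the set of the first $a$ infected nodes. It has $(a+2\alpha)/\alpha$ uninfected neighbors, each equally likely to be infected next. Since this number is deterministic, a snapshot at a fixed time is a mixture of the sets $A_N$.

Each node of $A_N$ reports independently with probability $p$, and we observe the set $S$ of reports. The law of $|S|$ does not depend on the source, so we condition on $|S|=k$. Then $S$ is a uniform $k$-subset of $A_N$. We write $\mathbb P_v$ for probability when the source is $v$, and we drop the subscript when the source is a fixed node $o$.

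### B. Confidence Sets

An *estimator of size $K$* maps $S$, possibly at random, to a list $\mathcal C(S)$ of at most $K$ nodes. It may depend on $N$. As in [3]–[6], node labels carry no information. That is, all estimators are *label-invariant*: $\mathcal C(gS)$ has the law of $g\,\mathcal C(S)$ for every automorphism $g$ of $\mathcal G$. The *error* is $\mathbb P(o\notin\mathcal C)$.

Let $K(\epsilon,k)$ be the least $K$ for which some sequence of estimators of size $K$ satisfies $\limsup_{N\to\infty}\mathbb P(o\notin\mathcal C)\le\epsilon$. Define $K(\epsilon,\infty)$ in the same way with $S=A_N$.

Call $v$ a *median* of $S$ if no branch at $v$ contains more than $|S|/2$ points of $S$. For a median, let $\chi_S(v)$ be one minus half the number of branches containing exactly $|S|/2$ points. For other nodes let $\chi_S(v)=0$. Either there is a unique median, of weight one, or the medians form a path whose endpoints have weight $1/2$ and whose interior nodes have weight zero. Hence $\sum_v\chi_S(v)=1$.

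Any two nodes are exchanged by an automorphism. Therefore

$$\mathbb P(o\notin\mathcal C)=\sum_v\mathbb E_o\bigl[\chi_S(v)\mathbf 1\{o\notin\mathcal C\}\bigr]=\sum_v\mathbb E_v\bigl[\chi_S(o)\mathbf 1\{v\notin\mathcal C\}\bigr].\tag{1}$$

The same holds with $\chi_{A_N}$ in place of $\chi_S$.

Root the tree at $o$. Let $N_u$ be the number of nodes of $A_N$ in the subtree of $u$, and let $(o,v]$ be the path from $o$ to $v$ without $o$. By [1], on infected sets containing $o$, the likelihood ratio of source $v$ to source $o$ is

$$\rho(v)=\prod_{u\in(o,v]}\frac{N_u}{N-N_u}.$$

A median of the connected set $A_N$ belongs to $A_N$. So for every $k\le N$,

$$\mathbb P(o\notin\mathcal C)=\mathbb E\Bigl[\chi_{A_N}(o)\sum_{v\notin\mathcal C}\rho(v)\Bigr].\tag{2}$$

### C. Sampled Rumor Centrality Estimator

Let $S_u^v$ be the number of reports in the subtree of $u$ when $\mathcal G$ is rooted at $v$. We give every node $v$ of $\mathcal G$ the score

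$$\Phi(v)=\prod_{u\ne v}\frac1{1+(d-2)S_u^v}.$$

Only finitely many factors differ from one. If $u$ is adjacent to $v$ and $S_u^v=n$, then

$$\frac{\Phi(u)}{\Phi(v)}=r(n),\qquad r(n)\triangleq\frac{\alpha+n}{\alpha+k-n}.$$

The estimator $\mathcal C_K$ lists the $K$ nodes of highest score, breaking ties by independent uniform marks on the nodes. It needs neither $N$ nor $p$. Scores do not increase along paths leaving a median, so the list can be found by a best-first search.

### D. Ray Representation

Give each node an independent probability vector on its children, with the Dirichlet$(\alpha,\dots,\alpha)$ law. A *ray* starts at $o$ and forever moves to a child chosen from the current node's vector. Given the vectors, draw independent rays for balls $1,2,\dots$. Each ball in turn settles at the first uninfected node of its ray and infects it. Ball 1 settles at $o$.

Suppose some initial segments of rays have been revealed. A fresh ray then chooses each child with probability proportional to $\alpha$ plus the number of revealed segments entering that child. Consider a path $o,u_1,\dots,u_m$. Suppose that $M$ segments leave $o$, exactly one ends at each of $u_1,\dots,u_{m-1}$, and $j$ enter $u_m$. Since $b\alpha-1=\alpha$, the product of the step probabilities telescopes:

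$$\mathbb P(\text{a fresh ray passes through }u_m\mid\text{revealed segments})=\frac{\alpha+j}{d\alpha+M}.\tag{3}$$

With $M=a-1$ and $j=0$ this equals $\alpha/(a+2\alpha)$. Hence the balls generate the SI process.

The reports are the positions of $k$ *marked* balls, whose indices are independent of the rays. Let $n_u$ be the number of marked rays through $u$, and define

$$w(v)=\prod_{u\in(o,v]}r(n_u),\qquad Z(\tau)=\#\{v:w(v)\ge\tau\}.$$

Their laws do not depend on $N$. Two rays agree to depth $m$ with probability at most $\kappa^m$, where $\kappa=(\alpha+1)/(\alpha+2)$. So the marked rays converge to $k$ distinct ends of the tree.

For $k\ge3$ we have $r(1)<1$, and therefore $Z(\tau)<\infty$ for $\tau>0$. Define $\chi(v)$ as before, with the $k$ ends in place of $S$. Again $\sum_v\chi(v)=1$. If $\chi(o)>0$, then $w\le1$ and $w$ does not increase along paths from $o$.

## III. Optimality of the estimator

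For $k\ge3$ define

$$e(k,K)=\mathbb E\Bigl[\chi(o)\int_0^1\bigl(Z(\tau)-K\bigr)_+\,\mathrm d\tau\Bigr].\tag{4}$$

**Theorem III.1.** *Let $k\ge3$ and $K\ge1$. The error of $\mathcal C_K$ is at most $e(k,K)$ for every $N\ge k$. Every sequence of label-invariant estimators of size $K$ has error at least $e(k,K)-o(1)$ as $N\to\infty$. For $k\le2$, the error of every such sequence tends to one.*

*Proof.* The subtree of $u$ contains at most $n_u$ reports, and $r$ is increasing. Hence $\Phi(v)/\Phi(o)\le w(v)$ for all $v$. With the same tie-breaking marks, a node that precedes $o$ in the ranking by $\Phi$ also precedes it in the ranking by $w$. So the error of $\mathcal C_K$ is at most that of the list $\mathcal C^*$ of the $K$ nodes with largest $w$.

The list $\mathcal C^*$ is a label-invariant function of the $k$ ends. The argument for (1), together with Lemma III.2(a), shows that its error is $\mathbb E[\chi(o)\sum_{v\notin\mathcal C^*}w(v)]$. This equals (4).

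For the converse, let $U$ be a ball around $o$. We have $\chi_S(o)=\chi(o)$ unless $o$ reports, which has probability $k/N$. By (1) and Lemma III.2(b), any estimator satisfies

$$\mathbb P(o\notin\mathcal C)\ge\mathbb E\Bigl[\chi(o)\sum_{v\in U\setminus\mathcal C}w(v)\Bigr]-o(1).$$

The sum is at least $\int_0^1(\#\{v\in U:w(v)\ge\tau\}-K)_+\,\mathrm d\tau$. Let $N\to\infty$ and then let $U$ grow. Monotone convergence gives $e(k,K)$.

If $k\in\{1,2\}$, then $w\ge1$ along every marked ray. For $U$ of radius $R$, symmetry and Lemma III.2(b) give

$$K\ge\sum_{v\in U}\mathbb P_o(v\in\mathcal C)=\sum_{v\in U}\mathbb P_v(o\in\mathcal C)\ge R\,\mathbb P_o(o\in\mathcal C)-o(1).$$

Since $R$ is arbitrary, $\mathbb P_o(o\in\mathcal C)\to0$. If $k=0$, all nodes are listed with the same probability, which must be zero. ■

**Lemma III.2.** *Fix $k\ge1$ and a node $v$.*

*(a) The law of the $k$ ends under source $v$ has density $w(v)$ with respect to their law under source $o$.*

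*(b) As $N\to\infty$, we have $\mathbb E_v[\psi(S)]-\mathbb E_o[w(v)\psi(S)]\to0$, uniformly over functions $0\le\psi\le1$.*

*Proof.* (a) First let $v$ be adjacent to $o$. Fix an assignment of the $k$ rays to the $2b$ edges leaving $\{o,v\}$. Suppose edge $e$ receives $n_e$ rays, and $n$ rays are on the side of $v$. Under source $o$ this assignment has probability

$$\frac{\prod_e(\alpha)_{n_e}}{(d\alpha)_k}\cdot\frac{(\alpha)_n}{(\alpha+1)_n}=\frac{\prod_e(\alpha)_{n_e}}{(d\alpha)_k}\cdot\frac{\alpha}{\alpha+n}.$$

Under source $v$, the number $n$ is replaced by $k-n$. Beyond these edges the conditional laws agree, so the density is $r(n)$. Multiplying along a path gives the general case.

(b) The density $w(v)$ is bounded. By (a), it suffices to show that, given $k$ distinct ends, the laws of $S$ under the two sources merge in total variation.

Choose a finite subtree $U$ that contains $o$ and $v$ and that the marked rays leave through distinct edges. Fix a large $a_0$. Condition also on the marked indices. They all exceed $\sqrt N$ with probability tending to one, and we assume this, with $\sqrt N>a_0$. The conditional law of $A_{a_0}$ then does not depend on $N$. Under either source, the probability that $U\subseteq A_{a_0}$ tends to one as $a_0\to\infty$. We work on this event.

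Let $D_j$ count the infected nodes outside $U$ on the $j$th marked ray, and freeze $D_j$ just before that ray's ball is inserted. The frozen vector $(D_1,\dots,D_k)$ determines $S$ in the same way under both sources.

Suppose $a\ge a_0$ nodes are infected and $k_a$ marked balls are still to come. Reveal the marked rays in full, and each earlier unmarked ray up to the node where it settled. Marked balls settle outside $U$, beyond distinct edges. So every infected node on an unfrozen ray holds an unmarked ball, and (3) applies to the first uninfected node of that ray.

If the next ball is unmarked, it therefore increases any given unfrozen $D_j$ with probability

$$\frac{\alpha+1}{a+2\alpha+k_a},$$

and these events are disjoint. If it is marked, it changes no other coordinate. Thus the increments after step $a_0$ are independent of each other and of $A_{a_0}$, and their laws do not depend on the source.

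By Poisson approximation, the sum of the increments between steps $a_0$ and $\lfloor\sqrt N\rfloor$ is within total variation distance $O(\sum_{a\ge a_0}k^2/a^2)=O(k^2/a_0)$ of $k$ independent Poisson variables. Their means tend to infinity with $N$, so a bounded shift changes their joint law by $o(1)$. The values of the $D_j$ at step $a_0$ are at most $a_0$. Letting $N\to\infty$ and then $a_0\to\infty$ proves the claim. ■

## IV. Optimal list size

Put

$$\ell=\log_b(1+k/\alpha),\qquad\gamma_k=\ell-1,\qquad\gamma_\infty=\infty,\qquad y_\epsilon=\sqrt{\ln(1/\epsilon)/c_d}.$$

Thus $r(0)=b^{-\ell}$. Let $q_0=1+\gamma_3\in(1,2]$ be the value of $\ell$ at $k=3$.

**Theorem IV.1.** *Let the rumor spread on the infinite $d$-regular tree, $d\ge3$, under the SI model with exponential spreading times. For all $3\le k\le\infty$ and $0<\epsilon\le1/3$,*

$$K(\epsilon,k)\asymp\Psi(\epsilon,k)\triangleq\min_{0<y\le\gamma_k}e^{c_dy}\epsilon^{-1/y}=\exp\Bigl(2c_dy_\epsilon+c_d\frac{(y_\epsilon-\gamma_k)_+^2}{\gamma_k}\Bigr),\tag{5}$$

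*with constants depending only on $d$. The last fraction is zero for $k=\infty$. For finite $k$, the estimator $\mathcal C_K$ attains the upper bound for every $N\ge k$.*

*Proof.* The minimum is attained at $y=\min(y_\epsilon,\gamma_k)$, which gives the closed form. This value is at least $\gamma_3$, since $y_\epsilon\ge1\ge\gamma_3$.

*Achievability.* Let $k$ be finite, take this $y$, and put $q=y+1\in[q_0,\ell]$. By Lemma IV.4, the variable $Z(\tau)\mathbf 1\{\chi(o)>0\}$ has $L^{2q}$ norm at most $B\tau^{-1/q}$, where $B=Ce^{c_dq}$. Let $\tau_0=(B/K)^q$. Using $(z-K)_+\le\min(z,z^{2q}/K^{2q-1})$ in (4), we get

$$e(k,K)\le K\int_0^\infty\min\bigl\{(\tau_0/\tau)^{1/q},(\tau_0/\tau)^2\bigr\}\,\mathrm d\tau\le CB^qK^{-y}.\tag{6}$$

Since $q^2/y=y+2+1/y$ and $y\ge\gamma_3$, this is at most $\epsilon$ when $K\ge Ce^{c_dy}\epsilon^{-1/y}$. Theorem III.1 completes the argument. For full observation, apply this with $k=N$ and note that $\gamma_N\ge y_\epsilon$ for large $N$.

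*Converse for finite $k$.* Let $V_k(\tau)=\mathbb E[\chi(o)Z(\tau)]$. Since $Z$ is nonincreasing, (4) gives $e(k,K)\ge\tau(V_k(\tau)-K)$. Take $K=K(\epsilon,k)$ and $\tau=2\epsilon/K$. Theorem III.1 gives $e(k,K)\le\epsilon$, so $V_k(\tau)\le3K/2$. By Lemma IV.5, some $q\in[q_0,\ell]$ satisfies

$$\tfrac32K\ge\delta e^{c_dq}\bigl(K/2\epsilon\bigr)^{1/q}.\tag{7}$$

Solving for $K$ with $y=q-1$ yields $K\ge\delta e^{c_dy}\epsilon^{-1/y}\ge\delta\Psi(\epsilon,k)$.

*Converse for $k=\infty$.* Take $K=K(\epsilon,\infty)$ and $\tau=2\epsilon/K$. By (2), the error at outbreak size $N$ is at least

$$\tau\bigl(\mathbb E[\chi_{A_N}(o)\,\#\{v:\rho(v)\ge\tau\}]-K\bigr).$$

Let $\mu_u$ be the probability, given the Dirichlet vectors, that a ray passes through $u$. Couple all values of $k$ by using the first $k$ rays. Almost surely $N_u/N\to\mu_u$ and $n_u/k\to\mu_u$. Hence $\rho(v)$ as $N\to\infty$, and $w(v)$ as $k\to\infty$, both converge to

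$$w_\infty(v)=\prod_{u\in(o,v]}\frac{\mu_u}{1-\mu_u}.$$

Both $\chi_{A_N}(o)$ and $\chi(o)$ converge to the indicator that $\mu_u<1/2$ for every neighbor $u$ of $o$.

Put $\tau'=3\tau/2\le1$. On that event, $\{v:w_\infty(v)\ge\tau'\}$ is a finite subtree. For large $N$ we have $\rho\ge\tau$ on it. For large $k$ we have $w<\tau'$ on its outer boundary, and hence everywhere outside it. The variables $\chi(o)Z(\tau')$ are uniformly integrable in $k$, by Lemma IV.4 with $q=q_0$. Fatou's lemma and its reverse form give

$$\liminf_{N\to\infty}\mathbb E[\chi_{A_N}(o)\,\#\{v:\rho(v)\ge\tau\}]\ge\limsup_{k\to\infty}V_k(\tau').$$

So (7) holds for some $q\ge q_0$, with a smaller $\delta$, and we conclude as before. ■

**Corollary IV.2.** *The following hold for label-invariant estimators as $N\to\infty$.*

*(a) Let $p=m/N$, where $m=m(\epsilon)\ge3$, and do not condition on $|S|$. As $\epsilon\to0$, error $\epsilon$ is achievable with lists of size $O(K(\epsilon,\infty))$ if and only if $(y_\epsilon-\log_bm)/\sqrt{y_\epsilon}$ is bounded above. Here the implied constant may depend on the function $m$.*

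*(b) For fixed $k\ge3$, the optimal error is within factors depending on $d$ and $k$ of $K^{-\gamma_k}$. The nodes can be ranked so that the source has bounded expected rank if and only if $k\ge d+1$.*

*(c) For fixed $k\ge1$, any list contained in the subtree spanned by the reports has error at least $\delta k^{-(d-1)/(d-2)}-o(1)$.*

*Proof.* (a) Changing $\epsilon$ or $k$ by a factor of two changes $y_\epsilon$ and $\gamma_k=\log_bk+O(1)$ by $O(1)$. If the condition holds, then $\mathbb P(|S|<m/2)\le e^{-m/8}\le\epsilon/2$ for small $\epsilon$. So lists of size $C\Psi(\epsilon/2,\lceil m/2\rceil)$ suffice.

Conversely, $\mathbb P(|S|\le2m)\ge1/2$. Error $\epsilon$ therefore forces $e(k,K)\le2\epsilon$ for some $3\le k\le2m$, and so $K\ge\delta\Psi(2\epsilon,\lfloor2m\rfloor)$. Both directions now follow from the closed form in (5).

(b) The bound (6) holds for every $q\in[q_0,\ell]$, and $q=\ell$ gives the upper bound. The lower bound follows from $K(\epsilon,k)\ge\delta\epsilon^{-1/\gamma_k}$. The sum $\sum_KK^{-\gamma_k}$ converges exactly when $1+(d-2)k>(d-1)^2$, that is, when $k>d$.

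(c) All marked rays enter the same branch at $o$ with probability $d(\alpha)_k/(d\alpha)_k\asymp k^{-b\alpha}$. The spanned subtree then misses $o$, unless $o$ reports. ■

It remains to estimate $Z(\tau)$. A node $u\ne o$ with $n_u=n$ splits its rays among its children independently of all splits outside its subtree. A given child receives $j$ of them with probability

$$P(j\mid n)=\frac{(\alpha)_j}{j!}\cdot\frac{n!}{(\alpha+1)_n},\qquad0\le j\le n.$$

In particular,

$$P(n\mid n)=\frac{\alpha}{\alpha+n},\qquad P(j\mid n)=\frac{n}{\alpha+n}P(j\mid n-1)\quad(j<n).\tag{8}$$

This recursion yields an explicit potential, which we use for both bounds. Fix a finite $k\ge3$, $q\in[q_0,\ell]$ and $\eta\in[0,\eta_0/q]$, where $\eta_0\le1/4$ is a small positive constant. Let $\theta_0=0$. For $1\le j\le k/2$ and $0\le n\le k/2$ put

$$\theta_j=\alpha\bigl((1+\eta)b\,r(j)^{1/q}-1\bigr)_+,\qquad\bar h(n)=\prod_{j=1}^n\Bigl(1-\frac{\theta_j}j\Bigr)^{-1},\qquad h(n)=\Bigl(1+\frac{\theta_n}\alpha\Bigr)\bar h(n).$$

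To describe the size of $h$, define

$$t_j=\ln\frac{k+\alpha}{j+\alpha},\qquad T=q\ln b,\qquad f(t)=\alpha(be^{-t/q}-1)_+,\qquad F(t)=\int_t^\infty f(s)\,\mathrm ds.$$

Note that $T\le t_0$. On $[0,\infty)$ the function $f$ is $(2/q)$-Lipschitz, and it decreases from $f(0)=1$ to $f(T)=0$. Integration gives

$$F(0)=c_dq,\qquad\int_0^T(\alpha+f(t))\,t\,\mathrm dt=c_dq^2.\tag{9}$$

Hence, for $t\ge0$,

$$c_dq-t\le F(t)\le c_dq-t+t^2/q,\qquad F(t)\le(T-t)_+^2/q.\tag{10}$$

**Lemma IV.3.** *If $\eta_0$ is small enough in terms of $d$, then $\theta_j/j\le1-\delta$, and $h$ is nondecreasing and at least one. Moreover, for $0\le n\le k/2$,*

$$\sum_jP(j\mid n)h(j)=\bar h(n),\qquad h(n)\asymp\bar h(n)\asymp e^{F(t_n)},\qquad h(n)\le Ce^{c_dq}\Bigl(\frac nk+q^{-3}\Bigr).$$

*Proof.* We have $\theta_j\le1+2\eta$, so $\theta_j/j\le3/4$ for $j\ge2$. Also

$$\theta_1\le\alpha\bigl(b\,r(1)^{1/\ell}-1\bigr)+2\eta.$$

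The first term is less than one for every $k\ge3$. It tends to zero as $k\to\infty$, because $b\,r(1)^{1/\ell}=(r(1)/r(0))^{1/\ell}$ and $r(1)/r(0)$ is bounded. So $\theta_1\le1-\delta$ for small $\eta_0$. Since $\theta_j$ is nonnegative and nondecreasing, $h$ is nondecreasing and at least one.

The averaging identity follows by induction from (8), because

$$\alpha h(n)+n\bar h(n-1)=(\alpha+\theta_n)\bar h(n)+(n-\theta_n)\bar h(n)=(\alpha+n)\bar h(n).$$

Next, $e^{-t_j}\le r(j)\le2e^{-t_j}$ for $j\le k/2$. Hence $\theta_j=f(t_j)+O(1/q)$, and both $\theta_j$ and $f(t_j)$ vanish when $t_j\ge T+1$. We also have $t_{j-1}-t_j=1/j+O(1/j^2)$. In particular, the sum of $1/j$ over the indices with $t_j<T+1$ is $O(q)$. Therefore

$$\ln\bar h(n)=\sum_{j=1}^n\frac{f(t_j)}j+O(1)=\int_{t_n}^{t_0}f(t)\,\mathrm dt+O(1)=F(t_n)+O(1).$$

Finally, apply (10) at $t=\min(t_n,3\ln q)$ to get $h(n)\le Ce^{c_dq}\max(e^{-t_n},q^{-3})$. The last claim follows since $e^{-t_n}\le n/k+b^{-q}$. ■

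**Lemma IV.4.** *For finite $k\ge3$, $q\in[q_0,\ell]$ and $0<\tau\le1$,*

$$\bigl\|Z(\tau)\mathbf 1\{\chi(o)>0\}\bigr\|_{2q}\le Ce^{c_dq}\tau^{-1/q}.$$

*Proof.* Take $\eta=\eta_0/q$. We work on the event $\chi(o)>0$, which depends only on the split at $o$, and all norms are restricted to this event.

Put $n^*=\lceil k/(3q^2)\rceil$. Then $1\le n^*\le k/2$. Also $n^*/k\le C/q^2$, since $k\ge\alpha(b^q-1)$. Call $u$ *heavy* if $n_u>n^*$. Let $\mathcal H$ be the subtree of heavy nodes, which contains $o$.

There are at most $3q^2$ heavy nodes at each depth. A heavy node at depth $m$ requires at least $(n^*)^2$ ordered pairs of distinct rays to agree to that depth. By Markov's inequality this has probability at most $9q^4\kappa^m$. So the height of $\mathcal H$ has $L^{2q}$ norm $O(q)$, and

$$\bigl\||\mathcal H|\bigr\|_{2q}\le Cq^3.\tag{11}$$

Reveal the splits at all heavy nodes, and start with the outer boundary of $\mathcal H$ as the *frontier*. While some frontier node $u$ has $w(u)\ge\tau$, *expand* it: reveal its split and replace it by its children. This stops because $Z(\tau)<\infty$. Give a frontier node $u$ with parent $u^-$ the potential

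$$X(u)=w(u^-)^{1/q}h(n_u).$$

Let $X_0$ and $X_{\rm fin}$ be the total potentials of the initial and final frontiers. The initial frontier has at most $d|\mathcal H|$ nodes, and their counts sum to $k$. By Lemma IV.3 and (11),

$$\|X_0\|_{2q}\le Ce^{c_dq}\bigl(1+q^{-3}\bigl\||\mathcal H|\bigr\|_{2q}\bigr)\le Ce^{c_dq}.$$

Let $Y$ be the total potential of the children of an expanded node $u$. If $n_u=0$, then $Y=b\,r(0)^{1/q}X(u)\le X(u)$. If $n_u\ge1$, then $0\le Y\le b\,h(n^*)$ and, conditionally on the past,

$$(1+\eta)\,\mathbb EY=w(u^-)^{1/q}(1+\eta)b\,r(n_u)^{1/q}\bar h(n_u)\le X(u).$$

Let $\lambda=\eta/(b\,h(n^*))$. Since $e^z\le1+(1+\eta)z$ for $0\le z\le\eta$, in both cases $\mathbb Ee^{\lambda Y}\le e^{\lambda X(u)}$. So the exponential of $\lambda$ times the total potential is a supermartingale, and

$$\mathbb P\bigl(\chi(o)>0,\ X_{\rm fin}\ge X_0+z/\lambda\bigr)\le e^{-z}\qquad(z\ge0).$$

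Lemma IV.3 gives $1/\lambda\le Ce^{c_dq}/q$. Hence

$$\|X_{\rm fin}\|_{2q}\le\|X_0\|_{2q}+2q/\lambda\le Ce^{c_dq}.$$

Every node counted by $Z(\tau)$ is heavy or expanded. Since $b\ge2$, there are no more expanded nodes than final frontier nodes with an expanded parent. Each of the latter has potential at least $\tau^{1/q}$. Thus $Z(\tau)\le|\mathcal H|+\tau^{-1/q}X_{\rm fin}$, and the lemma follows. ■

**Lemma IV.5.** *For finite $k\ge3$ and $0<\tau\le1$, there is $q\in[q_0,\ell]$ such that*

$$\mathbb E[\chi(o)Z(\tau)]\ge\delta e^{c_dq}\tau^{-1/q}.$$

*Proof.* The mean of $\chi(o)$ is positive for each $k\ge3$ and has a positive limit, so it is at least $\delta$. It therefore suffices to bound the conditional mean of $Z(\tau)$ given a split at $o$ with $\chi(o)>0$. Some neighbor $u_1$ of $o$ then has count $n_1\in[k/d,k/2]$, so $t_{n_1}\le\ln d$. Along a fixed path $u_1,u_2,\dots$, the counts $n_i=n_{u_i}$ form a nonincreasing Markov chain with kernel $P$.

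Take $\eta=0$, with $q$ to be chosen. Call a state $n$ *live* if $b\,r(n)^{1/q}\ge1$. For such a state, $h(n)=b\,r(n)^{1/q}\bar h(n)$. Every state with $t_n\le T$ is live, and every state is live when $q=\ell$.

Define the tilted kernel $\tilde P(j\mid n)=P(j\mid n)h(j)/\bar h(n)$. If $n_m$ is live, then so are the earlier states, and

$$b^{m-1}\prod_{i<m}P(n_{i+1}\mid n_i)=\frac{h(n_1)}{b\,\bar h(n_m)}\,w(u_m)^{-1/q}\prod_{i<m}\tilde P(n_{i+1}\mid n_i).$$

Let $\sigma$ be the first $m$ with $w(u_m)<\tau$. In the subtree of $u_1$, at most $bZ(\tau)$ nodes are the first on their path with $w<\tau$. Sum the identity over such paths. Lemma IV.3 and (10) give $h(n_1)\ge\delta e^{c_dq}$, so

$$\mathbb E[Z(\tau)\mid\text{split at }o]\ge\delta e^{c_dq}\tau^{-1/q}\;\tilde{\mathbb E}\Bigl[\frac{\mathbf 1\{n_\sigma\text{ is live}\}}{\bar h(n_\sigma)}\Bigr].\tag{12}$$

We now bound the last expectation. By (8), the tilted chain stays at $n\ge1$ with probability $(\alpha+\theta_n)/(\alpha+n)$. Otherwise it moves according to $\tilde P(\cdot\mid n-1)$. So the numbers of visits to the states $j=1,\dots,n_1$, after time 1, are independent geometric variables. They have means $(\alpha+\theta_j)/(j-\theta_j)$ and variances $O(1/j)$. In particular the chain reaches $0$, and $\sigma$ is finite.

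Put $x=\ln(1/\tau)$, and let $Y(s)$ be the sum of $\ln(1/r(n_i))$ over the times $i$ with $t_{n_i}\le s$. Then $t_{n_\sigma}\le s$ if and only if $Y(s)>x$.

Suppose $\ln d\le s\le T$ and $s<t_0$. The states contributing to $Y(s)$ satisfy $\ln(1/r(j))=t_j+O(1)=O(q)$, and their reciprocals sum to $O(q)$. Their mean visit counts are $(\alpha+f(t_j))/j+O(1/(qj)+1/j^2)$. Comparing the sum with an integral, as in Lemma IV.3, gives

$$\tilde{\mathbb E}Y(s)=\int_0^s(\alpha+f(t))\,t\,\mathrm dt+O(q),\qquad\widetilde{\operatorname{Var}}\,Y(s)=O(q^3).\tag{13}$$

Let $g(q)=c_dq^2-B_1q^{3/2}$ and $T'=T-B_2\sqrt q$. When $T'\ge T/2$, (9) shows that the integral up to $T'$ is at most $c_dq^2-\frac12\alpha B_2T\sqrt q$. Choose large constants $B_1$, then $B_2$, then $q_1\ge2$. By (9), (13) and Chebyshev's inequality, for $q\ge q_1$,

$$\tilde{\mathbb P}\bigl(Y(T')>g(q)\bigr)\le\tfrac14,\qquad\text{and, if }q<\ell,\quad\tilde{\mathbb P}\bigl(Y(T)\le g(q)\bigr)\le\tfrac14.$$

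Also, by (10), $\bar h(n)\le Ce^{B_2^2}$ whenever $t_n>T'$.

If $\ell\le q_1$, take $q=\ell$. All states are live and $\bar h$ is bounded, so (12) suffices. If $\ell>q_1$, one of three cases applies.

1. If $x\ge g(\ell)$, take $q=\ell$. All states are live, and $t_{n_\sigma}>T'$ with tilted probability at least $3/4$.
2. If $g(q_1)<x<g(\ell)$, take $q\in(q_1,\ell)$ with $g(q)=x$. Then $T'<t_{n_\sigma}\le T$ with tilted probability at least $1/2$.
3. If $x\le g(q_1)$, take $q=q_0$. The claim follows from $Z(\tau)\ge1$.

In the first two cases the expectation in (12) is at least $\delta$, which completes the proof. ■

## V. Finite outbreaks

The converse above lets $N\to\infty$ first. For finite $N$, the depths of the reports carry additional information. We show that this does not remove the threshold. A similar bound holds, with $k$ multiplied by a logarithmic factor, once $N/k$ is a large multiple of $\ln(1/\epsilon)$.

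**Theorem V.1.** *There are constants $C_1$ and $C$, depending only on $d$, with the following property. Let $k\ge1$, $0<\epsilon\le1/3$, $L=\ln(1/\epsilon)$ and $q=\log_b(C_1kL)$. Suppose that*

$$N\ge C_1kL\qquad\text{and}\qquad q\le y_\epsilon-C_1\sqrt{y_\epsilon}.$$

*Then every label-invariant estimator of size $K$ with error at most $\epsilon$ at this $N$ satisfies*

$$\ln K\ge c_dq+\frac Lq-C-C\frac{(\ln L)^2}q.$$

*Proof.* Take $C_1\ge32d/\alpha$ large, and define $T$, $f$ and $F$ from $q$ as before. We may assume $\ln K\le c_dq+L/q$, which is at most $2L$. Put $\tau=2\epsilon/K$, so that $x=\ln(1/\tau)\in[L-1,3L]$. Let $k'=2dk$.

Call $u$ a *gate* if $N_u\le N/k'<N_{u^-}$ and the subtree of $u$ contains no report. Let $\Gamma$ consist of $S$ and the counts $N_u$ at all nodes that are not strictly below a gate. Write $\bar\rho(v)=\mathbb E[\rho(v)\mid\Gamma]$. Since $\Gamma$ determines $S$ and $\chi_{A_N}(o)$, (2) implies $\epsilon\ge\tau(V-K)$, where

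$$V=\mathbb E\bigl[\chi_{A_N}(o)\,\#\{v:\bar\rho(v)\ge\tau\}\bigr].$$

Hence $V\le3K/2$, and it remains to bound $V$ from below.

Along a path, the counts $N_u$ move from $n\ge1$ according to $P(\cdot\mid n-1)$. This remains true below a gate when we condition on $\Gamma$. The $i$th falling factorial moment of this law is $(n-1)\cdots(n-i)\,\alpha/(\alpha+i)$. Let $u$ be a gate with $N_u=n$, and let $v$ be $m$ levels below it. Induction on $m$ gives

$$\mathbb E\Bigl[\prod_{z\in(u,v]}\frac{N_z}N\Bigm|\Gamma\Bigr]=\prod_{i=1}^m\frac{\alpha(n-i)}{(\alpha+i)N}.\tag{14}$$

If $n\ge N/(2k')$ and $m\le3L$, each factor is at least $\alpha/(32dkL)\ge e^{-T}$.

Condition on the counts at the neighbors of $o$, with $\chi_{A_N}(o)>0$. As in Lemma IV.5, $\mathbb E\chi_{A_N}(o)\ge\delta$. Some neighbor has count $n_1\in[N/(2d),N/2]$. By (8), along a fixed path below it, the indicators $I_j$ that the count takes the value $j$, for $1\le j<n_1$, are independent with means $\alpha/(\alpha+j)$. Put

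$$J=\sum_{N/k'<j<n_1}I_j,\qquad Y=\sum_{N/k'<j<n_1}I_j\ln(N/j).$$

Let $u$ be the first node of the path with $N_u\le N/k'$. With probability at least $\delta$, independently of $(J,Y)$, we have $N_u\ge N/(2k')$. Given $A_N$, its subtree contains no report with probability at least $1-k/k'\ge1/2$.

Suppose both events occur and $Y\le x-T$. The factors $n_1/N$ and $N_u/N$ have product at least $e^{-T}$. Take $m=\lfloor(x-Y)/T\rfloor-1\le3L$. By (14), all $b^m\ge b^{-2}e^{(x-Y)/q}$ nodes that are $m$ levels below $u$ have $\bar\rho\ge\tau$. Summing over the possible paths to $u$,

$$V\ge\delta e^{x/q}\,\mathbb E\bigl[b^Je^{-Y/q}\mathbf 1\{Y\le x-T\}\bigr].$$

Without the indicator, the expectation equals

$$\prod_{N/k'<j<n_1}\Bigl(1+\frac{f(\ln(N/j))}{\alpha+j}\Bigr)=\exp\bigl(c_dq-F(\ln k')+O(1)\bigr).$$

Tilt the law by $b^Je^{-Y/q}$. The $I_j$ remain independent, with means at most $(\alpha+f(\ln(N/j)))/j$. By (9), $Y$ then has mean at most $c_dq^2+O(q)$ and variance $O(q^3)$, with constants independent of $C_1$. The hypothesis on $q$ gives

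$$x-T\ge c_dq^2+c_dC_1y_\epsilon^{3/2}-O(q).$$

So $Y\le x-T$ has tilted probability at least $1/2$ when $C_1$ is large. Therefore

$$\ln K\ge c_dq+L/q-F(\ln k')-C.$$

Finally, (10) gives $F(\ln k')\le(\ln(C_1L))^2/q$. ■

In particular, let $\epsilon\to0$ with $(y_\epsilon-\log_bk)/\sqrt{y_\epsilon}\to\infty$. Then the required list exceeds $K(\epsilon,\infty)$ by a factor tending to infinity, uniformly over $N\ge C_1k\ln(1/\epsilon)$.

## VI. Conclusions and future work

For exponential SI spreading on regular trees, we have found the optimal label-invariant estimator from $k$ random reports in the limit of a large outbreak. We have also determined its list size up to a constant factor. The number of reports needed to match full observation is set by the desired reliability, and it does not grow with the outbreak.

The constant-factor converse is asymptotic in $N$, and Theorem V.1 does not cover sampling rates near one. The exact tradeoff for finite outbreaks remains open, as do irregular trees and other spreading time distributions.
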